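\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\var{\operatorname{var}}
\def\heta{\widehat\eta}

\title{Particle filter with dynamic rejection control and\\ unbiased estimators of the marginal likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study particle filters with rejection control whose thresholds are computed from the candidates being judged. The marginal likelihood estimator of Kudlicka, Murray, Sch\"on and Lindsten is unbiased for fixed thresholds, but in general not for dynamic ones. We extend their theorem to every threshold rule, including rules that revise the threshold after each propagation. Only the weights of the accepted particles change, no propagations are added, and the original estimator is recovered for fixed thresholds. For bounded likelihoods and thresholds we construct a second unbiased estimator, with a finite-sample variance bound that holds uniformly over all rules. When the number of propagations per particle converges, a suitably tuned version is asymptotically as accurate as a filter that keeps every rejected candidate. Even for fixed thresholds, its asymptotic variance is strictly below that of the original estimator whenever acceptance is random.
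\end{abstract}

\noindent\textbf{\textit{Index Terms}---}Particle filters, sequential Monte Carlo (SMC), partial rejection control, dynamic thresholds, unbiased estimation, asymptotic variance

\section{INTRODUCTION}

A particle filter loses accuracy at time steps where most of its particles receive small weights. \emph{Rejection control}, due to Liu et al.\ \cite{liu1998}, responds by randomly rejecting particles whose weights lie below a threshold and drawing replacements. In \emph{partial rejection control} \cite{liu2008} the replacements come from the preceding particle set, and Peters et al.\ \cite{peters2012} combined this with resampling. The scale of the weights is rarely known beforehand, so Liu et al.\ suggested computing the threshold from the current weights, for example as a quantile.

Kudlicka et al.\ \cite{kudlicka2020} obtained an unbiased estimator of the marginal likelihood for such a filter, as needed in particle Markov chain Monte Carlo \cite{andrieu2010}. Their theorem requires fixed thresholds. They showed by an example that it fails for the median of the current weights, and left the choice of thresholds for future work. Their filter extends the alive particle filter \cite{amrein2011,delmoral2015}. Another extension is the recent Frankenfilter of Sherlock et al.\ \cite{sherlock2026}, which builds on \cite{pathak1976}. It bounds the number of propagations and stops when a sum of per-particle scores reaches a target, with the score function chosen before sampling. Sharma et al.\ \cite{sharma2021} used a Bernoulli race to obtain an unbiased estimator under partial rejection control, with thresholds that are separately tuned hyperparameters. Outside particle filtering, Ting \cite{ting2017} removed the bias of adaptive thresholds when subsampling a given data set, by asking what the threshold could have been had an item's random priority been different. To our knowledge, none of the existing results covers a filter in which the same candidates determine both the threshold and the number of replacements.

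Unbiasedness alone can be had by ignoring all replacements, or by computing the threshold from a separate pilot sample. Both remedies discard propagations. Our contribution is to correct the weights within the prescribed run. We first extend the estimator and the theorem of \cite{kudlicka2020} to arbitrary threshold rules (Theorem~\ref{thm:1}). We then give weights whose variance is controlled whatever the rule (Theorem~\ref{thm:2}), and which asymptotically remove all the noise caused by random rejection (Theorem~\ref{thm:3}).

\section{BACKGROUND}

\subsection{State space model}

We work with the model
\begin{equation*}
x_0\sim\mu_0,\qquad x_t\sim f_t(\cdot|x_{t-1}),\qquad y_t\sim g_t(\cdot|x_t)
\end{equation*}
on a standard Borel state space. The measurements $y_{1:T}$ are fixed, and we write $g_t(x)$ for $g_t(y_t|x)$. The quantity of interest is the marginal likelihood $Z=p(y_{1:T})\in(0,\infty)$.

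Let $\eta_t$ be the distribution of $x_t$ given $y_{1:t-1}$, with $\eta_0=\mu_0$ and $g_0=1$. Let $h_t(x)=p(y_{t+1:T}|x_t=x)$, so that $h_T=1$ and $h_{t-1}(x)=\int g_th_t\,df_t(\cdot|x)$. We write $\eta(\varphi)=\int\varphi\,d\eta$ and $\|\varphi\|=\sup|\varphi|$. All functions are assumed measurable.

\subsection{Particle filter with rejection control}

We identify the weighted particle set at time $t$ with a measure $S_t$, so that $S_t(\varphi)$ is the weighted sum of $\varphi$ over the particles. The set $S_0$ consists of $N$ independent draws from $\mu_0$, each with weight $1/N$. Resampling followed by propagation produces a \emph{candidate} with distribution
\begin{equation*}
\heta_t=\frac{1}{S_{t-1}(1)}\int f_t(\cdot|x)\,S_{t-1}(dx).
\end{equation*}
Within one time step we usually drop the index $t$. It is convenient to think of an infinite \emph{stream} $(\xi_k,u_k)_{k\ge1}$ of independent candidates $\xi_k\sim\heta$ and independent uniform variables $u_k\in(0,1)$, of which only an initial part is generated. We let $\F_t$ contain all random variables of the steps up to time $t$, including the unused parts of the streams.

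Candidate $k$ is compared with a threshold $c_k\ge0$ and is accepted if $u_kc_k\le g(\xi_k)$. We denote the indicator of acceptance by $\alpha_k$. The acceptance probability and the lifted weight are
\begin{equation}\label{eq:av}
a_k=\min(1,g(\xi_k)/c_k),\qquad v_k=\max(g(\xi_k),c_k),\qquad\text{so that}\quad a_kv_k=g(\xi_k),
\end{equation}
where $a_k=1$ if $c_k=0$. Let $P$ be the position of the $(N+1)$-th accepted candidate. Accepted candidates with $k<P$ are \emph{retained}. Given their weights $W_k$, we put
\begin{equation}\label{eq:Z}
S_t(\varphi)=\sum_{k\text{ retained}}W_k\varphi(\xi_k),\qquad \widehat Z=\prod_{t=1}^TS_t(1).
\end{equation}
The theorem of \cite{kudlicka2020} states that $\E[\widehat Z]=Z$ if each time step has one fixed positive threshold and
\begin{equation}\label{eq:old}
W_k=\frac{v_k}{P-1}.
\end{equation}

\section{PARTICLE FILTER WITH DYNAMIC REJECTION CONTROL}

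\subsection{Threshold rules}

A \emph{threshold rule} is any nonnegative function $C$ of a finite sequence of states. It may depend on $N$, on $t$ and on the earlier time steps. The filter draws a first round of $N+1$ candidates and uses the thresholds
\begin{equation*}
c_k=C(\xi_1,\dots,\xi_{\max(k,N+1)}).
\end{equation*}
Examples are the rules of \cite{liu1998}, namely a quantile of the first-round weights, or a weighted average of their minimum, mean and maximum. Running versions of these rules are also included. We assume no continuity, monotonicity or symmetry.

We also allow a budget $B\in\{N+1,N+2,\dots,\infty\}$ on the propagations in one step. If the first $B$ candidates contain at most $N$ acceptances, the step ends and we set $P=B+1$. When $B=\infty$ we assume that each step ends almost surely. If all weights of a step are zero, then $\widehat Z=0$; in the analysis we let the filter continue from an arbitrary fixed state. Algorithm~\ref{alg} summarizes the filter. The two choices of weights are described next.

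\begin{algorithm}[t]
\caption{Particle filter with dynamic rejection control}
\label{alg}
\begin{algorithmic}
\State Draw $S_0$ and set $\widehat Z\gets1$ \Comment{Initialize}
\For{$t=1$ \textbf{to} $T$}
  \State Draw $\xi_1,\dots,\xi_{N+1}\sim\heta_t$ and set $k\gets0$ \Comment{First round}
  \Repeat
    \State $k\gets k+1$; if $k>N+1$, draw $\xi_k\sim\heta_t$ \Comment{Replacement}
    \State $c_k\gets C(\xi_1,\dots,\xi_{\max(k,N+1)})$ \Comment{Dynamic threshold}
    \State Draw $u_k$ and set $\alpha_k\gets\one\{u_kc_k\le g_t(\xi_k)\}$
  \Until{$\alpha_1+\dots+\alpha_k=N+1$ or $k=B$}
  \State Form $S_t$ from the retained candidates, with weights \eqref{eq:pl} or \eqref{eq:cal}
  \State $\widehat Z\gets\widehat Z\,S_t(1)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Product-limit weights}

With a fixed threshold, a retained candidate could have occupied any of $P-1$ positions without changing the length of the run. The factor $1/(P-1)$ in \eqref{eq:old} divides one unit of mass among these positions. With a dynamic threshold, different positions lead to runs of different lengths. We must then divide the mass so that the share of each position can be computed from its own run.

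Fix a state $x$ and a stream $\omega$. In \emph{replay} $i$ we insert $x$ into $\omega$ at position $i$, recompute the thresholds, and judge the entries of $\omega$ using their own uniform variables. Let $L_i$ be the index in $\omega$ of its $N$-th accepted entry, or $B$ if that is smaller. We call position $i$ \emph{valid} if $i\le L_i$. Define
\begin{equation*}
\nu(n)=\#\{i: i\le n\le L_i\},\qquad \delta(n)=\#\{i:i\le n=L_i\},
\end{equation*}
and, with the convention $0/0=0$,
\begin{equation*}
\Lambda_i(x,\omega)=\frac{\one\{i\le L_i\}}{\nu(L_i)}\prod_{n<L_i}\left(1-\frac{\delta(n)}{\nu(n)}\right).
\end{equation*}
In words, a replay that ends takes an equal share of the remaining mass, the share being computed among the replays then running. These are the masses of the product-limit estimator of Kaplan and Meier \cite{kaplan1958} with delayed entry. The weight of a retained candidate is
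\begin{equation}\label{eq:pl}
W_k=v_k\,\Lambda_k(\xi_k,\omega^{-k}),
\end{equation}
where $\omega^{-k}$ is the stream with its $k$-th entry deleted.

\begin{theorem}\label{thm:1}
For every threshold rule, every $N\ge1$ and every budget, the weights \eqref{eq:pl} are nonnegative, can be computed without further propagations, and give $\E[\widehat Z]=Z$. For fixed thresholds they coincide with \eqref{eq:old}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

Each weight needs at most $P-1$ replays, and for the usual rules there is a closed form. Suppose that $B=\infty$ and that the step uses one threshold, a symmetric function $C$ of the first $N+1$ candidates. If $P=N+1$, then $W_k=v_k/N$. Otherwise let
\begin{equation*}
c'_k=\begin{cases}C(\xi_1,\dots,\xi_{k-1},\xi_{k+1},\dots,\xi_{N+2}),&k\le N+1,\\ C(\xi_1,\dots,\xi_N,\xi_k),&k>N+1.\end{cases}
\end{equation*}
Let $L'_k$ be the index of the $N$-th entry of $\omega^{-k}$ accepted at threshold $c'_k$, and let $D_k=\min(P-1,\max(N+1,L'_k))$. Then
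\begin{equation}\label{eq:closed}
W_k=\frac{v_k}{D_k}\quad(k\le N+1),\qquad W_k=v_k\,\frac{1-(N+1)/D_k}{P-N-2}\quad(k>N+1).
\end{equation}
For the rules of \cite{liu1998} applied to the first $N+1$ weights, this takes $O(P\log P)$ operations in total. One sort gives all the $c_k'$. Each $D_k$ is then found by binary search in the running $N$-th and $(N+1)$-th largest values of $g(\xi_l)/u_l$.

\subsection{Calibrated weights}

Theorem~\ref{thm:1} gives no control of the variance. We obtain such control with a second set of weights, under the following assumption.

\medskip\noindent\textbf{Assumption A.} For each $t\ge1$, the function $g_t$ and all thresholds at time $t$ are bounded by a constant $G_t$, and $\int g_t\,df_t(\cdot|x)>0$ for all $x$.
\medskip

\noindent The algorithm does not use $G_t$. Put $m=1+\lceil2\sqrt{N\log N}\rceil$ and $n_0=\lceil N/2\rceil$. The tuning parameters are positive integers $d,\ell,R$, which we call \emph{admissible} if
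\begin{equation*}
d\ge m,\qquad d+\ell\le N/2,\qquad R^2\le N.
\end{equation*}
Admissible parameters exist for all $N\ge100$. We also fix nested partitions $\Pi_1,\Pi_2,\dots$ of the state space that generate its $\sigma$-algebra, where $\Pi_R$ has at most $R$ sets. The weights are built in four steps.

\emph{Step 1: horizons.} Let $A_n=a_1+\dots+a_n$, and draw $V$ uniformly from $\{0,\dots,\ell-1\}$. For a sequence of candidates $\xi=(\xi_k)$ define
\begin{align*}
s(\xi)&=\min(B,\ \min\{n:A_n\ge N-m\}),\\
\theta(\xi)&=\min(B,\ \min\{n:A_n\ge N-d\}),\\
\tau(\xi)&=\max\{n\le\theta(\xi): n\equiv V \ (\mathrm{mod}\ \ell)\}.
\end{align*}
These numbers do not depend on the $u_k$, and $n_0\le\tau\le\theta\le s$. The event $\Gamma=\{P>s\}$ can be recognized from the run, and we will see that it fails with probability at most $N^{-2}$. If it fails, all weights are set to zero.

\emph{Step 2: permutations.} Call two sequences $\xi$ and $\xi'$ \emph{compatible} if
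\begin{equation*}
\tau(\xi)=\tau(\xi'),\qquad\theta(\xi')\le s(\xi),\qquad\theta(\xi)\le s(\xi'),
\end{equation*}
where the thresholds are recomputed for each sequence. Independently for $j=1,\dots,R$, permute the first $\tau$ entries of $\xi$ uniformly at random. Keep the new order if the result is compatible with $\xi$, and otherwise keep the original order. Let $I_j$ be the set of original indices that occupy the first $n_0$ places, and put
\begin{equation*}
\lambda_k=\frac{1}{Rn_0}\sum_{j=1}^R\one\{k\in I_j\}.
\end{equation*}
The compatibility test reads only the first $\max(s,N+1)$ candidates, all of which have been generated on $\Gamma$. This step is a Metropolis version of Blackwell's averaging over orders of observation \cite{blackwell1947}. The rounding in Step~1 is there to make most permutations compatible.

\emph{Step 3: calibration.} Divide $[0,\max_{k\le\tau}v_k]$ into $R$ intervals of equal length. Group the indices $k\le\tau$ into at most $R^2$ \emph{cells}, according to the interval containing $v_k$ and the set of $\Pi_R$ containing $\xi_k$. For $k$ in cell $Q$, put
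\begin{equation*}
\gamma_Q=\frac{1}{1+\sum_{l\in Q}a_l},\qquad \beta_k=\prod_{l\in Q\setminus\{k\}}\bigl(1-\gamma_Q(\alpha_l-a_l)\bigr).
\end{equation*}
A particle thus gains weight when similar candidates happen to be rejected. Rejected draws were used to reduce variance by Casella and Robert \cite{casella1996}, and adjusting weights toward cell totals is the idea behind calibration in survey sampling \cite{deville1992}. Leaving out the index $k$ is a familiar way to avoid bias. The product form also keeps $\beta_k$ in $[0,e]$.

\emph{Step 4: compensation for $\Gamma$.} For $k\in Q$, consider independent Bernoulli variables indexed by $l\le s$, $l\ne k$, with success probability $a_l(1-\gamma_Q(1-a_l))$ if $l\in Q$ and $a_l$ otherwise. Let $\pi_k$ be the probability that their sum is at most $N-1$. The calibrated weights are
\begin{equation}\label{eq:cal}
W_k=\one_\Gamma\,\alpha_k\,v_k\,\lambda_k\,\beta_k\,H_k\quad(k\le\tau),\qquad W_k=0\quad(k>\tau).
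\end{equation}
Here $H_k$ is either $1/\pi_k$ or the number of fresh simulations of these Bernoulli variables needed to obtain a sum of at most $N-1$. Our results hold for both choices. Only retained candidates get positive weight, so there are still at most $N$ particles.

The second choice of $H_k$ is cheap. If all $k$ share their random numbers, one simulation with the probabilities $a_l$ shows that every $H_k$ equals 1, except with probability at most $N^{-2}$. The overhead of a step is then $R$ evaluations of the threshold sequence and, on average, $O(R)$ further operations per candidate.

\begin{theorem}\label{thm:2}
Under Assumption A, for every threshold rule, every budget and all admissible parameters, the weights \eqref{eq:cal} give $\widehat Z\ge0$ and $\E[\widehat Z]=Z$. If moreover $G_t\|h_t\|\le\kappa\inf_xh_{t-1}(x)$ for $t=1,\dots,T$, then
\begin{equation*}
\var(\widehat Z/Z)\le\left(1+\frac{100\kappa^2}{N}\right)^{T+1}-1.
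\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

For example, if $f_t(\cdot|x)\le\kappa_1f_t(\cdot|x')$ and $G_t\le\kappa_2\int g_t\,df_t(\cdot|x)$ for all $t,x,x'$, we can take $\kappa=\kappa_1\kappa_2$. A number of particles proportional to $T$ then keeps the relative variance bounded, as it does for the bootstrap filter \cite{cerou2011}, however erratic the rule is.

The next result identifies the asymptotic variance. It depends on the rule only through the number of propagations $P_t$ in each step. We let $N\to\infty$ with $T$ fixed and
\begin{equation}\label{eq:growth}
m/d\to0,\qquad d/\ell\to0,\qquad \ell/N\to0,\qquad R\to\infty,\qquad R^2/N\to0.
\end{equation}

\begin{theorem}\label{thm:3}
Let Assumption A hold, let $B=\infty$, and put $\rho_0=1$.

(a) Use the weights \eqref{eq:cal} with parameters satisfying \eqref{eq:growth}. If there are constants $\rho_t$ such that
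\begin{equation}\label{eq:cost}
P_t=\rho_tN+o_p(d),\qquad t=1,\dots,T,
\end{equation}
then $\sqrt N(\widehat Z/Z-1)$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\begin{equation*}
\sigma^2=\sum_{t=0}^T\frac{\var_{\eta_t}(g_th_t)}{\rho_t\,\eta_t(g_th_t)^2}.
\end{equation*}
This is the asymptotic variance of a bootstrap filter that propagates and keeps $\lfloor\rho_tN\rfloor$ particles at time $t$.

(b) Use a fixed threshold $\bar c_t>0$ at time $t$ and the original weights \eqref{eq:old}, and put $\rho_t=1/\eta_t(\min(1,g_t/\bar c_t))$. Then the limit is centered normal with variance
\begin{equation*}
\sigma^2+\sum_{t=1}^T\frac{\eta_t\bigl(g_t(\bar c_t-g_t)_+h_t^2\bigr)}{\rho_t\,\eta_t(g_th_t)^2}.
\end{equation*}
This exceeds $\sigma^2$ whenever $\eta_t(0<g_t<\bar c_t)>0$ for some $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

Condition \eqref{eq:cost} can be met for the standard rules.

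\begin{proposition}\label{prop:rules}
Let Assumption A hold and $B=\infty$. Suppose that each step uses one threshold, of one of the following kinds:
\begin{enumerate}
\item[(i)] a positive constant;
\item[(ii)] the empirical quantile of the first $N$ or $N+1$ values $g_t(\xi_k)$, at a fixed level in $(0,1)$ at which the quantile of $g_t$ under $\eta_t$ is unique and positive;
\item[(iii)] an average of the minimum, mean and maximum of these values, with fixed positive coefficients.
\end{enumerate}
Then, with the weights \eqref{eq:cal}, the threshold at time $t$ converges in probability to a constant $\bar c_t>0$. There are parameters satisfying \eqref{eq:growth} and \eqref{eq:cost}, with $\rho_t$ as in Theorem~\ref{thm:3}(b). Every choice satisfying \eqref{eq:growth} works if each step is of kind (i), or of kind (ii) with a distribution function that has a positive derivative at the quantile.
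\end{proposition}

Finally, the contribution of each step to $\sigma^2$ agrees with an information bound. The next statement is a case of the sequential Cram\'er--Rao inequality of Wolfowitz \cite{wolfowitz1947}. Both propositions are proved in Appendix~\ref{app:4}.

\begin{proposition}\label{prop:lower}
Consider one step with a given rule, $B=\infty$, bounded $g$, bounded thresholds and a bounded function $\varphi$. Let $Y$ be computed from the first $P$ entries of the stream and independent random numbers. If $\E[Y]=\eta(g\varphi)$ for every candidate distribution $\eta$ with $\eta(g)>0$, then $\var(Y)\ge\var_\eta(g\varphi)/\E[P]$ for every such $\eta$.
\end{proposition}

\section{EXAMPLES}

We repeat the two-coin experiment of \cite[Appendix B]{kudlicka2020} at $T$ time steps. The states are independent, and $g_t(x_t)$ equals $0.5$ or $0.8$ with equal probabilities. Hence $Z=0.65^T$, each $h_t$ is constant, and Theorem~\ref{thm:2} applies with $\kappa=16/13$.

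\subsection{Median threshold}

Let $N$ be even, and let the threshold be the median of the first $N+1$ weights. We show in Appendix~\ref{app:5} that the uncorrected weights \eqref{eq:old} give
\begin{equation}\label{eq:bias}
\E[\widehat Z/Z]=\exp\left(-(b+o(1))\frac{T}{\sqrt N}\right),\qquad b=\frac{9}{208\sqrt{2\pi}},
\end{equation}
as $N\to\infty$, uniformly in $T$. If $T/\sqrt N\to\infty$ and $T/N\to0$, the uncorrected ratio $\widehat Z/Z$ therefore tends to 0 in probability. With the calibrated weights it tends to 1 in mean square. On this model the uncorrected filter needs at least order $T^2$ particles, whereas order $T$ is enough after the correction.

\subsection{Fixed threshold}

Now fix the threshold at $0.8$, so that both estimators are unbiased. We have $\var_{\eta_t}(g_t)=0.0225$ and $\eta_t(g_t(0.8-g_t))=0.075$. By Theorem~\ref{thm:3}, the calibrated weights divide the asymptotic variance by $0.0975/0.0225=13/3$, with the same number of propagations.

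\section{DISCUSSION AND CONCLUSION}

We have shown that a particle filter with rejection control can compute its thresholds from the current candidates in any way and still estimate the marginal likelihood without bias. Both of our estimators are nonnegative, so they can be used in particle marginal Metropolis--Hastings with thresholds that follow the scale of the weights at each proposed parameter value.

The two constructions have different strengths. The product-limit weights need no tuning and no boundedness, and they contain the estimator of \cite{kudlicka2020} as a special case, but we have proved no variance bound for them. The calibrated weights come with variance guarantees and attain the information bound for each step in the limiting distribution. That bound concerns weighting schemes that treat the candidate distribution as unknown. It does not exclude gains from better proposals or resampling schemes.

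Our results are theoretical, and we have not run simulations. The gain in Theorem~\ref{thm:3} may require a large $N$, especially in high dimension, and a suitable $d$ depends on how fast $P_t/N$ converges. The choice of tuning parameters for moderate $N$ remains to be studied.

\begin{thebibliography}{99}

\bibitem{liu1998}
J.~S. Liu, R.~Chen, and W.~H. Wong, ``Rejection control and sequential importance sampling,'' \emph{Journal of the American Statistical Association}, vol.~93, pp.~1022--1031, 1998.

\bibitem{liu2008}
J.~S. Liu, \emph{Monte Carlo Strategies in Scientific Computing}, Springer, 2008.

\bibitem{peters2012}
G.~W. Peters, Y.~Fan, and S.~A. Sisson, ``On sequential Monte Carlo, partial rejection control and approximate Bayesian computation,'' \emph{Statistics and Computing}, vol.~22, pp.~1209--1222, 2012.

\bibitem{kudlicka2020}
J.~Kudlicka, L.~M. Murray, T.~B. Sch\"on, and F.~Lindsten, ``Particle filter with rejection control and unbiased estimator of the marginal likelihood,'' in \emph{ICASSP}, 2020. Extended version: arXiv:1910.09527.

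\bibitem{andrieu2010}
C.~Andrieu, A.~Doucet, and R.~Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{Journal of the Royal Statistical Society: Series B}, vol.~72, pp.~269--342, 2010.

\bibitem{amrein2011}
M.~Amrein and H.~R. K\"unsch, ``A variant of importance splitting for rare event estimation: Fixed number of successes,'' \emph{ACM Transactions on Modeling and Computer Simulation}, vol.~21, 2011.

\bibitem{delmoral2015}
P.~Del Moral, A.~Jasra, A.~Lee, C.~Yau, and X.~Zhang, ``The alive particle filter and its use in particle Markov chain Monte Carlo,'' \emph{Stochastic Analysis and Applications}, vol.~33, 2015.

\bibitem{sherlock2026}
C.~Sherlock, A.~Golightly, and A.~Lee, ``Robust, partially alive particle Metropolis-Hastings via the Frankenfilter,'' arXiv:2601.23173, 2026.

\bibitem{pathak1976}
P.~K. Pathak, ``Unbiased estimation in fixed cost sequential sampling schemes,'' \emph{Annals of Statistics}, vol.~4, pp.~1012--1017, 1976.

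\bibitem{sharma2021}
R.~Sharma, S.~Banerjee, D.~Vats, and P.~Rai, ``Variational rejection particle filtering,'' arXiv:2103.15343, 2021.

\bibitem{ting2017}
D.~Ting, ``Adaptive threshold sampling,'' arXiv:1708.04970, 2017.

\bibitem{kaplan1958}
E.~L. Kaplan and P.~Meier, ``Nonparametric estimation from incomplete observations,'' \emph{Journal of the American Statistical Association}, vol.~53, pp.~457--481, 1958.

\bibitem{blackwell1947}
D.~Blackwell, ``Conditional expectation and unbiased sequential estimation,'' \emph{Annals of Mathematical Statistics}, vol.~18, pp.~105--110, 1947.

\bibitem{casella1996}
G.~Casella and C.~P. Robert, ``Rao-Blackwellisation of sampling schemes,'' \emph{Biometrika}, vol.~83, pp.~81--94, 1996.

\bibitem{deville1992}
J.-C. Deville and C.-E. S\"arndal, ``Calibration estimators in survey sampling,'' \emph{Journal of the American Statistical Association}, vol.~87, pp.~376--382, 1992.

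\bibitem{cerou2011}
F.~C\'erou, P.~Del Moral, and A.~Guyader, ``A nonasymptotic theorem for unnormalized Feynman--Kac particle models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~47, pp.~629--649, 2011.

\bibitem{wolfowitz1947}
J.~Wolfowitz, ``The efficiency of sequential estimates and Wald's equation for sequential processes,'' \emph{Annals of Mathematical Statistics}, vol.~18, pp.~215--230, 1947.

\bibitem{veach1995}
E.~Veach and L.~J. Guibas, ``Optimally combining sampling techniques for Monte Carlo rendering,'' in \emph{SIGGRAPH}, 1995.

\bibitem{delmoral2004}
P.~Del Moral, \emph{Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications}, Springer, 2004.

\end{thebibliography}

\appendix

\section{PROOF OF UNBIASEDNESS WITH PRODUCT-LIMIT WEIGHTS}\label{app:1}

We treat the positions in the stream as alternative ways of sampling the same point and use a partition of unity over them, as in multiple importance sampling \cite{veach1995}. The passage from one step to $T$ steps is the usual martingale argument \cite{delmoral2004}. In the lemmas we condition on $\F_{t-1}$.

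\begin{lemma}\label{lem:observed}
Take $x=\xi_k$ and $\omega=\omega^{-k}$. An accepted candidate $k$ is retained if and only if position $k$ is valid. In that case $L_k=P-1$, and $\Lambda_k(x,\omega)$ depends only on the generated part of the stream.
\end{lemma}
\begin{proof}
Replay $k$ is the actual run. An accepted candidate $k$ is retained exactly when $k\le B$ and fewer than $N$ earlier candidates are accepted, that is, when $k\le L_k$. The $N$-th accepted entry of $\omega$ is then the $(N+1)$-th accepted entry of the full stream, where its index is larger by one. Taking the budget into account gives $P=L_k+1$.

To compute $\Lambda_k$ we need $\nu(n)$ for $n\le P-1$ and $\delta(n)$ for $n\le P-2$. These counts are determined by the decisions on the first $P-2$ entries of $\omega$ in the replays $i\le P-1$. Those decisions involve only $x$ and the first $\max(P-2,N)$ entries of $\omega$. The run generates $\min(P,B)\ge\max(P-1,N+1)$ candidates, so all these entries are available.
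\end{proof}

\begin{lemma}\label{lem:unity}
If $x\sim\heta$ and $\omega$ is an independent stream, then $\sum_i\Lambda_i(x,\omega)=1$ almost surely.
\end{lemma}
\begin{proof}
We first show that there are finitely many valid positions and that all $L_i$ are finite. This is clear if $B<\infty$, so let $B=\infty$. With a uniform variable attached to $x$, each replay has the distribution of the actual run. It therefore has at least $N+1$ acceptances, and $L_i<\infty$. Let $L$ be the index of the $N$-th acceptance when the step is run on $\omega$ alone, which is also finite. For $i>\max(L,N+1)$, the insertion does not affect the first $L$ decisions. Thus $L_i=L<i$, and position $i$ is not valid.

Put $K_n=\prod_{j<n}(1-\delta(j)/\nu(j))$. Grouping the valid positions by the value of $L_i$ gives
\begin{equation*}
\sum_i\Lambda_i=\sum_{n\ge1}\frac{\delta(n)}{\nu(n)}K_n=\sum_{n\ge1}(K_n-K_{n+1}).
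\end{equation*}
Position 1 is always valid. If $n$ is the largest $L_i$ among the valid positions, then $\delta(n)=\nu(n)>0$ and $K_{n+1}=0$. The sum is therefore $K_1=1$.
\end{proof}

\begin{lemma}\label{lem:proper}
With the weights \eqref{eq:pl}, for every $\varphi\ge0$,
\begin{equation}\label{eq:proper}
\E[S_t(\varphi)\mid\F_{t-1}]=\heta_t(g_t\varphi).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:observed},
\begin{equation*}
S(\varphi)=\sum_{k\ge1}\alpha_kv_k\varphi(\xi_k)\Lambda_k(\xi_k,\omega^{-k}).
\end{equation*}
In the $k$-th term only $\alpha_k$ depends on $u_k$. By \eqref{eq:av}, integrating over $u_k$ replaces $\alpha_kv_k$ by $g(\xi_k)$. For every $k$, the pair $(\xi_k,\omega^{-k})$ has the distribution of $(x,\omega)$ in Lemma~\ref{lem:unity}. All terms are nonnegative, so
\begin{equation*}
\E[S(\varphi)]=\E\Bigl[g(x)\varphi(x)\sum_k\Lambda_k(x,\omega)\Bigr]=\heta(g\varphi).\qedhere
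\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let
\begin{equation}\label{eq:M}
M_t=S_t(h_t)\prod_{j=0}^{t-1}S_j(1).
\end{equation}
Since $S_{t-1}(1)\heta_t(g_th_t)=S_{t-1}(h_{t-1})$, equation \eqref{eq:proper} gives $\E[M_t|\F_{t-1}]=M_{t-1}$. Hence $\E[\widehat Z]=\E[M_T]=\E[M_0]=\mu_0(h_0)=Z$. The weights are nonnegative because $\delta\le\nu$, and they are computable by Lemma~\ref{lem:observed}. For a fixed threshold and a retained candidate, every replay has $L_i=P-1$. Then $\delta(n)=0$ for $n<P-1$ and $\nu(P-1)=P-1$, which gives \eqref{eq:old}.
\end{proof}

\begin{proof}[Derivation of \eqref{eq:closed}]
For a symmetric first-round rule, $L_i$ takes one value $L^-$ for $i\le N+1$ and one value $L^+$ for $i>N+1$. If $L^-=N$, the positions $1,\dots,N$ receive $1/N$ each and all others receive nothing. If $L^->N$, put $D=\min(L^-,\max(N+1,L^+))$. Checking the three cases $L^+\le N+1$, $N+1<L^+<L^-$ and $L^+\ge L^-$ in the definition of $\Lambda_i$ shows that each of the first $N+1$ positions receives $1/D$. The positions $N+2,\dots,L^+$ share the remainder equally. For a retained candidate, $(L^-,L^+)$ equals $(P-1,L_k')$ if $k\le N+1$, and $(L_k',P-1)$ otherwise. Substitution gives \eqref{eq:closed}.
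\end{proof}

\section{PROOF OF UNBIASEDNESS AND THE VARIANCE BOUND WITH CALIBRATED WEIGHTS}\label{app:2}

In the lemmas we again condition on $\F_{t-1}$. Assumption A gives $a_k\ge g(\xi_k)/G$ and $\heta(g)>0$, so all horizons are almost surely finite. We define the quantities of Steps 1--4 on the infinite stream, whether or not $\Gamma$ occurs. Let $\G$ be generated by $\F_{t-1}$, the candidates, $V$ and the permutations. Given $\G$, the $\alpha_k$ are independent Bernoulli variables with means $a_k$.

Fix a bounded $\varphi$ and put $K=G\|\varphi\|$. We compare $S(\varphi)$ with
\begin{equation*}
U=\sum_{k\le\tau}\lambda_kg(\xi_k)\varphi(\xi_k)\qquad\text{and}\qquad X=\sum_{k\le\tau}z_k\alpha_k\beta_k,\quad\text{where } z_k=\lambda_kv_k\varphi(\xi_k).
\end{equation*}
Note that $\sum_k\lambda_k=1$ and $0\le\lambda_k\le2/N$.

\begin{lemma}\label{lem:perm}
Given $V$, the sequence kept in each repetition of Step 2 consists of independent draws from $\heta$. Consequently $\E[U]=\heta(g\varphi)$ and $\var(U)\le2K^2/N$.
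\end{lemma}
\begin{proof}
Write $\xi\sim\xi'$ for compatibility, which is a symmetric relation that preserves $\tau$. Let $\widetilde\xi$ be the kept sequence. For bounded $F$,
\begin{equation*}
\E[F(\widetilde\xi)-F(\xi)]=\sum_n\frac1{n!}\sum_{\varsigma}\E\bigl[(F(\varsigma\xi)-F(\xi))\,\one\{\tau(\xi)=n,\ \xi\sim\varsigma\xi\}\bigr],
\end{equation*}
where $\varsigma$ runs over the permutations of the first $n$ entries. Since $\varsigma^{-1}\xi$ has the same distribution as $\xi$,
\begin{equation*}
\E\bigl[F(\varsigma\xi)\one\{\tau(\xi)=n,\ \xi\sim\varsigma\xi\}\bigr]=\E\bigl[F(\xi)\one\{\tau(\xi)=n,\ \xi\sim\varsigma^{-1}\xi\}\bigr].
\end{equation*}
The sum over $\varsigma$ therefore vanishes, which proves the first claim.

Now $U$ is the average of the variables $U_j=n_0^{-1}\sum_{k\in I_j}g(\xi_k)\varphi(\xi_k)$. Each of them has mean $\heta(g\varphi)$ and variance at most $K^2/n_0$. By convexity the same holds for $U$.
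\end{proof}

\begin{lemma}\label{lem:cal}
We have $\E[X|\G]=U$. If the numbers $b_k$ are $\G$-measurable and constant on each cell, then
\begin{equation*}
\var(X|\G)\le\sum_{k\le\tau}(z_k-b_k)^2+\frac{56K^2R^2}{N^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Given $\G$, the factor $\beta_k$ has mean one and is independent of $\alpha_k$. With \eqref{eq:av} this proves the first claim.

Different cells are conditionally independent, so consider one cell $Q$ and let all indices range over it. Write $A=\sum a_l$, $\gamma=1/(1+A)$, $\epsilon_l=\alpha_l-a_l$ and $z_*=\max|z_l|$. We may assume $A>0$, since otherwise the cell contributes zero. Its contribution to $X$ is
\begin{equation*}
\sum_kz_k(a_k+\epsilon_k)\prod_{l\ne k}(1-\gamma\epsilon_l).
\end{equation*}
We expand this in the products $\prod_{l\in I}\epsilon_l$, $I\subseteq Q$. They are orthogonal and have second moments at most $\prod_{l\in I}a_l$. For $|I|=r\ge1$ the coefficient is
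\begin{equation*}
(-\gamma)^{r-1}\Bigl(\sum_{k\in I}z_k-\gamma\sum_{k\notin I}a_kz_k\Bigr),
\end{equation*}
whose absolute value is at most $\gamma^{r-1}(r+1)z_*$. We have $\sum_{|I|=r}\prod_{l\in I}a_l\le A^r/r!$, and $\gamma^{2r-2}A^r\le1$ for $r\ge2$. The terms with $r\ge2$ thus contribute at most
\begin{equation*}
z_*^2\sum_{r\ge2}\frac{(r+1)^2}{r!}=5(e-1)z_*^2\le9z_*^2
\end{equation*}
to the variance.

Put $\bar z=\sum a_kz_k/A$. The coefficient of $\epsilon_l$ equals $(z_l-\bar z)+\gamma(\bar z+a_lz_l)$. Since $\sum a_l(z_l-\bar z)=0$, the terms with $r=1$ contribute at most
\begin{equation*}
\sum_la_l(z_l-\bar z)^2+2\gamma\sum_la_l^2z_l(z_l-\bar z)+4\gamma^2Az_*^2\le\sum_la_l(z_l-\bar z)^2+5z_*^2,
\end{equation*}
where we used $\gamma A\le1$ and $\gamma^2A\le1/4$. For every constant $b$ we have $\sum a_l(z_l-\bar z)^2\le\sum a_l(z_l-b)^2\le\sum(z_l-b)^2$. The variance of the cell is therefore at most $\sum(z_l-b)^2+14z_*^2$. Finally, there are at most $R^2$ cells and $z_*\le2K/N$.
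\end{proof}

\begin{lemma}\label{lem:trunc}
We have $\E[S(\varphi)|\G]=U$ and $\E[(S(\varphi)-X)^2]\le25K^2/N^2$.
\end{lemma}
\begin{proof}
We condition on $\G$. The event $\Gamma$ says that $\alpha_1+\dots+\alpha_s\le N$. Multiplying the distribution of $\alpha_l$ by $1-\gamma_Q(\alpha_l-a_l)$ gives the Bernoulli distribution with mean $a_l(1-\gamma_Q(1-a_l))$. Hence $\E[\one_\Gamma\alpha_k\beta_k]=a_k\pi_k$.

We have $A_s<N-m+1$. For independent Bernoulli variables whose means sum to at most $N-m+1$, Bernstein's inequality bounds the probability of a sum of at least $N$ by
\begin{equation*}
\exp\left(-\frac{(m-1)^2}{2(N-m+1+(m-1)/3)}\right)\le\exp\left(-\frac{(m-1)^2}{2N}\right)\le N^{-2}.
\end{equation*}
Thus $\Pr(\Gamma^c)\le N^{-2}$ and $\pi_k\ge1-N^{-2}$. The variable $H_k$ is independent of the $\alpha_l$ and has mean $1/\pi_k$. It follows that $\E[W_k]=\lambda_kv_ka_k=\lambda_kg(\xi_k)$, which proves the first claim.

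For either choice of $H_k$ we have $\E[(H_k-1)^2]\le(1-\pi_k)(2-\pi_k)/\pi_k^2$. Admissibility forces $N\ge10$, so $\E[(\one_\Gamma H_k-1)^2]\le3/N^2$. Also, $0\le\beta_k\le\exp(\gamma_Q\sum_{l\in Q}a_l)\le e$. Jensen's inequality with the weights $\lambda_k$ now gives
\begin{equation*}
\E[(S(\varphi)-X)^2]\le e^2K^2\sum_k\lambda_k\E[(\one_\Gamma H_k-1)^2]\le\frac{3e^2K^2}{N^2}\le\frac{25K^2}{N^2}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Lemmas~\ref{lem:perm} and \ref{lem:trunc} give \eqref{eq:proper} for bounded $\varphi$. The functions $h_t$ are bounded, so \eqref{eq:M} is again a martingale and $\E[\widehat Z]=Z$.

Lemma~\ref{lem:cal} with $b_k=0$ gives $\var(X|\G)\le(2+56)K^2/N$. Together with Lemma~\ref{lem:perm}, this yields $\var(X|\F_{t-1})\le60K^2/N$. By Lemma~\ref{lem:trunc} and the triangle inequality,
\begin{equation}\label{eq:onestep}
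\var(S_t(\varphi)|\F_{t-1})\le\left(\sqrt{60}+\frac5{\sqrt N}\right)^2\frac{K^2}{N}\le\frac{100\,G_t^2\|\varphi\|^2}{N}.
\end{equation}
Take $\varphi=h_t$ and use $G_t\|h_t\|\le\kappa\inf h_{t-1}\le\kappa\,\heta_t(g_th_t)$. This gives
\begin{equation*}
\E[M_t^2|\F_{t-1}]\le(1+100\kappa^2/N)M_{t-1}^2.
\end{equation*}
Finally, $\|h_0\|\le G_1\|h_1\|\le\kappa Z$, so $\E[M_0^2]\le(1+\kappa^2/N)Z^2$. Iterating over $t$ completes the proof.
\end{proof}

\section{PROOF OF THE CENTRAL LIMIT THEOREM}\label{app:3}

\begin{lemma}\label{lem:cons}
Use the calibrated weights with any admissible parameters. For every deterministic, uniformly bounded sequence of functions $\psi_N$,
\begin{equation*}
\heta_t(\psi_N)=\eta_t(\psi_N)+O_p(N^{-1/2}).
\end{equation*}
Moreover, $S_t(1)\to\eta_t(g_t)>0$ in probability.
\end{lemma}
\begin{proof}
We use induction on $t$, starting from $\heta_0=\mu_0$. The induction hypothesis and \eqref{eq:onestep} give $S_t(\psi_N)=\eta_t(g_t\psi_N)+O_p(N^{-1/2})$; for $t=0$ this follows from independence. Apply this to the numerator and the denominator in the definition of $\heta_{t+1}$.
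\end{proof}

\begin{lemma}\label{lem:linear}
Under the assumptions of Theorem~\ref{thm:3}(a), let $n_t=\lfloor\rho_tN\rfloor$. For every bounded $\varphi$,
\begin{equation}\label{eq:linear}
S_t(\varphi)=\frac1{n_t}\sum_{k=1}^{n_t}g_t(\xi_k)\varphi(\xi_k)+o_p(N^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
We write $\rho=\rho_t\ge1$ and keep the notation of Appendix~\ref{app:2}. Probabilities are now unconditional unless stated otherwise.

\emph{Horizons.} By Kolmogorov's maximal inequality, the partial sums of $\alpha_k-a_k$ and of $g(\xi_k)-\heta(g)$ are $O_p(\sqrt N)$, uniformly up to index $2\rho N$. Put $q=\eta_t(g)/(2G)>0$. Since $g(\xi_k)/G\le a_k\le1$, Lemma~\ref{lem:cons} gives
\begin{equation*}
q(n'-n)-O_p(\sqrt N)\le A_{n'}-A_n\le n'-n
\end{equation*}
uniformly over $n\le n'\le2\rho N$. Also $A_P=N+O_p(\sqrt N)$, because exactly $N+1$ of the first $P$ candidates are accepted. As $m/\sqrt N\to\infty$, we have $s\le P$ with probability tending to one. The values $A_s$ and $A_\theta$ are within 1 of $N-m$ and $N-d$, respectively. Hence
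\begin{equation*}
P-s=O_p(m),\qquad P-\theta=O_p(d),\qquad P-\theta\ge d-O_p(\sqrt N).
\end{equation*}
By \eqref{eq:growth} and \eqref{eq:cost}, it follows that $\rho N-\theta=O_p(d)$, and that $\theta\le\rho N-d/2\le s$ with probability tending to one.

Let $n_*$ be the largest integer at most $\rho N$ that is congruent to $V$ modulo $\ell$. The variable $V$ is independent of $\theta$, and $d/\ell\to0$. The probability that $(\theta,\rho N]$ contains such an integer therefore tends to zero. Consequently the set of sequences
\begin{equation*}
\mathcal E=\{\xi:\ \tau(\xi)=n_*,\ \ \theta(\xi)\le\rho N-d/2\le s(\xi)\},
\end{equation*}
which is determined by $\F_{t-1}$ and $V$, satisfies $\varepsilon_N:=\Pr(\xi\notin\mathcal E)\to0$. Any two sequences in $\mathcal E$ are compatible.

\emph{Permutations.} Realize Step 2 by drawing in advance an independent uniform permutation for every $j$ and every length. Let $\varsigma_j$ be the one of length $n_*$. Define $I_j^*$, $U_j^*$, $U^*$ and $\lambda^*$ by applying $\varsigma_j$ without the compatibility test. Given $\F_{t-1}$ and $V$, the sequence $\varsigma_j\xi$ has the distribution of $\xi$. If both lie in $\mathcal E$, then $I_j=I_j^*$. Thus $\Pr(I_j\ne I_j^*)\le2\varepsilon_N$.

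By Lemma~\ref{lem:perm}, both $U_j$ and $U_j^*$ are within $K/\sqrt{n_0}$ of $\heta(g\varphi)$ in $L^2$. The Cauchy--Schwarz inequality and convexity give
\begin{equation*}
\E|U-U^*|\le2K\sqrt{2\varepsilon_N/n_0},\qquad\E\sum_k(\lambda_k-\lambda_k^*)^2\le4\varepsilon_N/n_0.
\end{equation*}
Given $\F_{t-1}$, $V$ and $\xi$, the $I_j^*$ are independent uniform subsets of $\{1,\dots,n_*\}$ of size $n_0$. With $\bar U=n_*^{-1}\sum_{k\le n_*}g(\xi_k)\varphi(\xi_k)$, this implies
\begin{equation*}
\E[(U^*-\bar U)^2]\le\frac{K^2}{Rn_0},\qquad\E\sum_{k\le n_*}(\lambda_k^*-1/n_*)^2\le\frac1{Rn_0}.
\end{equation*}
Since $R\to\infty$, we conclude that
\begin{equation}\label{eq:flat}
U=\bar U+o_p(N^{-1/2}),\qquad\sum_{k\le n_*}(\lambda_k-1/n_*)^2=o_p(1/N).
\end{equation}

\emph{Calibration.} Fix $\varepsilon>0$. By martingale convergence there is a bounded function $\varphi_0$, constant on the sets of some $\Pi_{R_0}$, with $\eta_t((\varphi-\varphi_0)^2)\le\varepsilon$. Let $\bar v_k$ be the left endpoint of the interval containing $v_k$ in Step 3. For $R\ge R_0$, the numbers $b_k=\bar v_k\varphi_0(\xi_k)/n_*$ are constant on cells, and
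\begin{equation*}
z_k-b_k=\Bigl(\lambda_k-\frac1{n_*}\Bigr)v_k\varphi(\xi_k)+\frac{(v_k-\bar v_k)\varphi(\xi_k)}{n_*}+\frac{\bar v_k(\varphi-\varphi_0)(\xi_k)}{n_*}.
\end{equation*}
We have $|v_k-\bar v_k|\le G/R$, and $\tau=n_*$ with probability tending to one. Lemma~\ref{lem:cal}, equation \eqref{eq:flat} and $R^2/N\to0$ therefore give
\begin{equation*}
N\var(X|\G)\le\frac{3G^2N}{n_*^2}\sum_{k\le n_*}(\varphi-\varphi_0)^2(\xi_k)+o_p(1)\le\frac{3G^2\varepsilon}{\rho}+o_p(1),
\end{equation*}
where the last step uses the conditional law of large numbers and Lemma~\ref{lem:cons}. Since $\varepsilon$ is arbitrary, $N\var(X|\G)\to0$ in probability. The conditional Chebyshev inequality gives $X=U+o_p(N^{-1/2})$.

Together with Lemma~\ref{lem:trunc}, this shows that $S_t(\varphi)=\bar U+o_p(N^{-1/2})$. The mean square difference between $\bar U$ and the average in \eqref{eq:linear} is at most $K^2\E[1/n_*-1/n_t]$, which is $o(1/N)$ because $0\le n_t-n_*\le\ell$.
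\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(a) Put
\begin{equation*}
\Delta_t=\frac{\sqrt N}{n_t}\sum_{k=1}^{n_t}\bigl((g_th_t)(\xi_k)-\heta_t(g_th_t)\bigr)\quad(t\ge1),\qquad\Delta_0=\sqrt N(M_0-Z),
\end{equation*}
where $\Delta_t$ uses the stream of step $t$. We have $M_t-M_{t-1}=(S_t(h_t)-\heta_t(g_th_t))\prod_{j<t}S_j(1)$ and $Z=\eta_t(g_th_t)\prod_{j<t}\eta_j(g_j)$. Lemmas~\ref{lem:cons} and \ref{lem:linear} therefore yield
\begin{equation*}
\sqrt N(\widehat Z/Z-1)=\sum_{t=0}^T\frac{\Delta_t}{\eta_t(g_th_t)}+o_p(1).
\end{equation*}
Given $\F_{t-1}$, the summands of $\Delta_t$ are independent, identically distributed, centered and uniformly bounded. Their variance converges in probability to $\var_{\eta_t}(g_th_t)$. A Taylor expansion shows that, for real $u$,
\begin{equation*}
\E[e^{iu\Delta_t}|\F_{t-1}]\to\exp\bigl(-u^2\var_{\eta_t}(g_th_t)/(2\rho_t)\bigr)
\end{equation*}
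in probability, and hence in $L^1$. Each $\Delta_t$ is $\F_t$-measurable. Conditioning successively on $\F_{T-1},\dots,\F_0$, and applying the ordinary central limit theorem to $\Delta_0$, shows that the $\Delta_t$ converge jointly to independent normal variables. This gives the stated limit. For the bootstrap filter, \eqref{eq:linear} holds with no error term, so the same argument gives the same limit.

(b) Put $\zeta_k=\alpha_kv_k\varphi(\xi_k)$, so that $S_t(\varphi)=(P_t-1)^{-1}\sum_{k<P_t}\zeta_k$. Given $\F_{t-1}$, the $\zeta_k$ are bounded, independent and identically distributed, with mean $\heta_t(g_t\varphi)$ and variance
\begin{equation*}
\heta_t\bigl(g_t\max(g_t,\bar c_t)\varphi^2\bigr)-\heta_t(g_t\varphi)^2=\var_{\heta_t}(g_t\varphi)+\heta_t\bigl(g_t(\bar c_t-g_t)_+\varphi^2\bigr).
\end{equation*}
Assume inductively that $\heta_t(\psi)\to\eta_t(\psi)$ in probability for every bounded $\psi$. Since $P_t$ is conditionally negative binomial, $P_t/N\to\rho_t$ in probability. Kolmogorov's inequality, applied to the centered sums over indices within $\varepsilon N$ of $n_t$ for arbitrarily small $\varepsilon$, gives
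\begin{equation*}
S_t(\varphi)=\frac1{n_t}\sum_{k\le n_t}\zeta_k+o_p(N^{-1/2}).
\end{equation*}
This proves the induction hypothesis at time $t+1$. The argument for (a), with $\zeta_k$ in place of $g_t(\xi_k)\varphi(\xi_k)$, now gives the stated variance. The strict inequality follows because $h_t>0$ under Assumption A.
\end{proof}

\section{STANDARD THRESHOLD RULES AND THE INFORMATION BOUND}\label{app:4}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Take any sequence of admissible parameters, and let $c$ be the threshold at time $t$. By Lemma~\ref{lem:cons}, first-round averages of deterministic, uniformly bounded functions differ from their $\eta_t$-means by $O_p(N^{-1/2})$. This gives convergence of the mean weight. Applied to indicator functions, it gives $c\to\bar c_t$ in probability in case (ii). If the distribution function has a positive derivative at $\bar c_t$, we apply it to the indicators of $\{g_t\le\bar c_t\pm\varepsilon d/N\}$. As $d/\sqrt N\to\infty$, this gives $c=\bar c_t+o_p(d/N)$.

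For case (iii), iterating \eqref{eq:proper} shows that
\begin{equation*}
\E\Bigl[\heta_t(D)\prod_{j<t}S_j(1)\Bigr]=p(y_{1:t-1})\,\eta_t(D)
\end{equation*}
for every measurable set $D$. The product is positive with probability tending to one. Hence, with probability tending to one, all first-round weights lie between the essential infimum and the essential supremum of $g_t$ under $\eta_t$. By Lemma~\ref{lem:cons}, every neighborhood of either endpoint contains a first-round weight with probability tending to one. So the minimum and the maximum converge, and $c$ has a constant limit $\bar c_t$. It is positive because $\eta_t(g_t)>0$.

Now suppose that $c=\bar c_t+o_p(r_N)$, where $r_N=1$ or $r_N=d/N$. On a given stream, $P_t$ is nondecreasing in the threshold. For small $\varepsilon>0$, it therefore lies between its values at the two thresholds $\bar c_t\pm\varepsilon r_N$, with probability tending to one. These values are conditionally negative binomial. By Lemma~\ref{lem:cons} they equal
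\begin{equation*}
\frac{N}{\eta_t\bigl(\min(1,g_t/(\bar c_t\pm\varepsilon r_N))\bigr)}+O_p(\sqrt N).
\end{equation*}
The denominator is positive and Lipschitz in the threshold near $\bar c_t$. Thus $P_t=\rho_tN+o_p(r_NN)$. The choice $r_N=d/N$ proves the last claim of the proposition.

The choice $r_N=1$ gives $P_t/N\to\rho_t$ in probability for every admissible parameter sequence. For each $N$ there are finitely many admissible triples. Let $\varepsilon_N$ be the maximum of $\E[\min(1,|P_t/N-\rho_t|)]$ over these triples and over $t$. Considering a sequence of maximizers shows that $\varepsilon_N\to0$. Choose $d=o(N)$ with $d/(m+N\varepsilon_N)\to\infty$, and put $\ell=\lceil\sqrt{dN}\rceil$ and $R=\lceil N^{1/4}\rceil$. These parameters are admissible for large $N$ and satisfy \eqref{eq:growth}. Markov's inequality gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
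We may assume $\var(Y)<\infty$. Put $\psi=g\varphi-\eta(g\varphi)$, and for small $\varepsilon$ let $\eta^\varepsilon=(1+\varepsilon\psi)\eta$. Since $P$ is a stopping time of the stream, the likelihood ratio of the run under $\eta^\varepsilon$ is $\mathcal L_\varepsilon=\prod_{k\le P}(1+\varepsilon\psi(\xi_k))$. Unbiasedness gives
\begin{equation*}
\E\bigl[(Y-\eta(g\varphi))(\mathcal L_\varepsilon-1)/\varepsilon\bigr]=\eta(\psi^2).
\end{equation*}
Let $G$ bound $g$ and the thresholds. Every candidate with $u_kG\le g(\xi_k)$ is accepted, so $P$ is dominated by a negative binomial variable and has an exponential moment. By dominated convergence, $(\mathcal L_\varepsilon-1)/\varepsilon\to\sum_{k\le P}\psi(\xi_k)$ in $L^2$. By Wald's identity the second moment of this limit is $\eta(\psi^2)\E[P]$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{SIZE OF THE BIAS WITHOUT CORRECTION}\label{app:5}

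We prove \eqref{eq:bias}. The factors $S_t(1)$ are independent and identically distributed, so it is enough to consider one step. Let $0.65+\Delta$ be the mean of the $N+1$ first-round weights. Since $N+1$ is odd, $\Delta\ne0$.

If $\Delta<0$, the median is $0.5$ and nothing is rejected. Then $S(1)$ is the mean of the first $N$ weights, and $\E[S(1)|\Delta]=0.65+\Delta$ by exchangeability.

If $\Delta>0$, the median is $0.8$ and every lifted weight equals $0.8$. Thus $S(1)=0.8/Y$, where $Y=(P-1)/N\ge1$. A replacement is accepted with probability $p=13/16$. Given $\Delta$, the number of first-round rejections is binomial with mean $(N+1)(1-p-\Delta/0.8)$, and each rejection adds an independent geometric number of propagations with mean $1/p$. Therefore, uniformly in $\Delta$,
\begin{equation*}
\E[Y|\Delta]=\frac1p-\frac{\Delta}{0.8p}+O(1/N),\qquad\var(Y|\Delta)=O(1/N).
\end{equation*}
The identity $1/Y=p-p^2(Y-1/p)+p^2(Y-1/p)^2/Y$ now gives $\E[S(1)|\Delta]=0.65+p\Delta+O(\Delta^2+1/N)$.

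We have $\E[\Delta]=0$ and $\E[\Delta^2]=0.15^2/(N+1)$. The central limit theorem and uniform integrability give $\E[\Delta_+]=(0.15+o(1))/\sqrt{2\pi N}$. Combining the two cases,
\begin{equation*}
\E[S(1)]=0.65-(1-p)\E[\Delta_+]+O(1/N)=0.65\left(1-\frac{9+o(1)}{208\sqrt{2\pi N}}\right).
\end{equation*}
Raising this to the power $T$ gives \eqref{eq:bias}.

\end{document}
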